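\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rres}{R_{\mathrm{res}}}
\newcommand{\Ru}{R_{\mathrm{u}}}

\begin{document}

\title{Fundamental Limits of Coded Caching\\ When Users Must Resolve Their Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Tian placed the uncoded prefetching scheme of Yu {\em et al.} and the coded prefetching scheme of Tian and Chen at the two ends of one family of codes. In all these codes, each user eventually recovers every library bit on which its cache depends. We call a code with this property resolvable, and ask for the best worst-case rate of resolvable codes, allowing any assignment of bits to users and nonlinear encoders. For $N$ files, $K$ users and cache size $M$, we show that memory sharing among the two end schemes is optimal in this class when $M\geq 3$, when $M$ is below an explicit Tian-Chen point, and for all $M$ when $N=2$, $K\leq N$ or $K\leq 2N-5$. In the remaining range it is optimal in the class up to $O(K^{-1/10})$ files, uniformly in $N$ and $M$. Some error term is necessary: for all $N\geq3$ and $K\geq 4N-3$, we construct resolvable codes that beat this memory sharing and meet the new outer bound on an interval. As a consequence, the largest saving of resolvable codes over uncoded prefetching tends to one half of a file as $K\to\infty$, whereas known codes outside the class save a number of files linear in $K$.
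\end{abstract}

\section{Introduction}

In the caching problem of Maddah-Ali and Niesen \cite{MAN}, a server holds $N$ independent files of $F$ uniform bits, and each of $K$ users has a cache of $MF$ bits. The caches are filled first. Each user then requests a file, and the server answers with a common message of $RF$ bits. The problem is to find the pairs $(M,R)$ for which every demand can be met.

When the caches hold uncoded bits, the scheme of Yu {\em et al.} is optimal \cite{YMA,WTP}. Coded caches can do better \cite{CFL,TC,GV}. In particular, Tian and Chen \cite{TC} let each user store rank metric parities of the segments assigned to it. Zhang and Tian \cite{ZT} discovered that the delivery for these caches can be obtained by splitting the transmissions of \cite{MAN} file by file. Splitting them only partially gave a larger inner bound, described by a linear program, which contains the new optimal point $(4/3,5/6)$ for $(N,K)=(3,4)$.

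The codes of \cite{YMA,TC,ZT} share one decoding step. A user first combines its cache with the delivery to recover all the segments mixed into the cache, and only then decodes its file. It is natural to ask how much this principle can achieve. One could assign the segments differently, code across different values of the parameter $t$, or use a delivery unrelated to that of \cite{MAN}. To our knowledge, no outer bound tailored to such codes has been given.

In this work, we derive such a bound, and show that the two end schemes nearly exhaust the principle. Among the codes that resolve the caches, they are exactly optimal outside a memory window contained in $(0,3)$. For $N=2$ or $K\leq \max\{N,2N-5\}$ there is no window at all. Inside the window, the possible improvement vanishes uniformly as the number of users grows, although it is positive whenever $N\geq 3$ and $K\geq 4N-3$. This extends the optimality theorem of \cite{YMA} to a class with coded caches, and gives the inner bound of \cite{ZT} in closed form outside the window. It also shows that a large system can save noticeably more than half a file over uncoded prefetching only by leaving some cached interference undecoded.

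Section \ref{sec:pre} reviews earlier results and defines resolvable codes. Section \ref{sec:obs} gives the main observation and applies it to $(N,K)=(3,4)$. The general results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:end} concludes the paper, and some elementary estimates are collected in the appendix.

\section{Relevant Results and Preliminaries}
\label{sec:pre}

Throughout, $N,K\geq2$, $I_n=\{1,\ldots,n\}$ and $z^+=\max\{z,0\}$.

\subsection{Existing Schemes}

The scheme of \cite{YMA} achieves
\begin{align}
(M_t,R_t)=\left(\frac{Nt}{K},\ \sum_{j=1}^{\min\{N,K\}}\binom{K-j}{t}\Big/\binom Kt\right),\qquad t=0,\ldots,K. \label{eq:yma}
\end{align}
The lower convex envelope $\Ru(M)$ of these points is the optimal rate with uncoded prefetching. For $N\leq K$, the scheme of \cite{TC} achieves
\begin{align}
(M'_t,R'_t)=\left(\frac tK\big(1+(t-1)\beta\big),\ N-\frac{Nt}{K}\right),\qquad \beta\triangleq\frac{N-1}{K-1},\quad t=0,\ldots,K. \label{eq:tc}
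\end{align}
Let $\bar R(M)$ be the lower convex envelope of (\ref{eq:yma}) and (\ref{eq:tc}), with $\bar R=\Ru$ when $N>K$. The region of Zhang and Tian contains all these points \cite[Corollary 1]{ZT}. They remark that it does not seem to contain the points of G\'omez-Vilardeb\'o \cite{GV}, which for $N\leq K$ are
\begin{align}
\left(\frac{N}{Kg},\ N-\frac{N(N+1)}{K(g+1)}\right),\qquad g=1,\ldots,N. \label{eq:gv}
\end{align}

\subsection{Existing Outer Bounds}

For unrestricted codes, $\Ru$ is optimal within a factor of $2.00884$ \cite{YMA2}. Exact results cover special parameters, such as small systems and very small or large caches \cite{CFL,GV,Tian,KRJ,YMA2}. The linear tradeoff for $N=K=3$ is given in \cite{CX}. Closest in purpose to our work is Tuninetti's converse for row-wise placement \cite{Tun}. There each bit is assigned to a single user and the caches need not be resolved, so neither class contains the other.

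We borrow three tools. Decoding along a sequence of users with distinct requests is the basis of \cite{WTP,YMA,YMA2,Tun}. Splitting an entropy into chain rule increments is the standard proof of Shearer-type inequalities \cite{MT}. Finally, by Hoeffding's comparison \cite[Theorem 4]{Hoe}, the expectation of a convex function of a sample sum is no larger without replacement than with replacement.

\subsection{Resolvable Codes}

Denote the files by $W_1,\ldots,W_N$, the caches by $Z_1,\ldots,Z_K$, and the delivery for the demand vector $\boldsymbol d=(d_1,\ldots,d_K)$ by $X$.

\begin{definition}
A code is {\em resolvable} if each user $k$ is assigned a fixed set $U_k$ of library bits such that $Z_k$ is a function of $U_k$ and, for every $\boldsymbol d$, both $U_k$ and $W_{d_k}$ can be recovered from $(Z_k,X)$. We write $\Rres(M)$ for the least $R$ such that $(M,R)$ is a limit of the memory-rate pairs of resolvable codes.
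\end{definition}

No linearity or symmetry is assumed. The class is closed under memory sharing. It contains all the codes of \cite{ZT}, by the proof of Proposition 1 there. Hence
\begin{align*}
\Rres(M)\leq \bar R(M)\leq \Ru(M),
\end{align*}
and the boundary of the region of \cite{ZT} lies between $\Rres$ and $\bar R$. We write the proofs for zero error. A vanishing error probability would add only $o(1)$ terms, by Fano's inequality.

For $\cS\subseteq I_K$, the {\em segment} $s=(n,\cS)$ consists of the bits of $W_n$ assigned to exactly the users in $\cS$. Its size is $x_sF$, so that $\sum_s x_s=N$. We regard $U_k$ and $W_n$ as sets of segments. As in \cite{ZT}, $I^{[n]}$ is the group of users requesting $W_n$, and $m_n=|I^{[n]}|$.

\section{Charging the Residual Uncertainty to the Caches}
\label{sec:obs}

\subsection{An Observation}

Fix a demand in which every file is requested. For sets of segments, let $h(\mathcal A|\mathcal A')=H(\mathcal A|\mathcal A',X)/F$. A resolvable code satisfies
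\begin{align*}
h(W_1,\ldots,W_N)\geq N-R,\qquad h(U_k)\leq M,\qquad h(W_{d_k}|U_k)=0.
\end{align*}
Order the segments in any way, and let $\mathcal P_s$ be the set of those preceding $s$. For $s=(n,\cS)$ and $k\in\cS$, put $y_s=h(s|\mathcal P_s)$ and $y_{s,k}=h(s|\mathcal P_s\cap U_k)$. Then
\begin{align}
0\leq y_s\leq y_{s,k}\leq x_s,\qquad \sum_s y_s\geq N-R,\qquad \sum_{s\in U_k}y_{s,k}\leq M. \label{eq:y}
\end{align}
For a set $\cS$, define $p_j=|\cS\cap I^{[j]}|/m_j$ and
\begin{align*}
\rho_{n,n}=\int_0^1\prod_{j\neq n}(1-p_jz)\,dz,\qquad
\rho_{i,n}=\int_0^1(1-z)\prod_{j\neq i,n}(1-p_jz)\,dz\quad (i\neq n).
\end{align*}
Integrating the derivative of $(1-z)\prod_{j\neq n}(1-p_jz)$ gives
\begin{align}
\rho_{n,n}+\sum_{i\neq n}p_i\rho_{i,n}=1. \label{eq:id}
\end{align}

\begin{lemma}[Charging Lemma]\label{lem:charge}
For every initial part $\mathcal P$ of the order,
\begin{align*}
\sum_{s\notin\mathcal P}y_s\leq\sum_{s=(n,\cS)\notin\mathcal P}\ \sum_{k\in\cS}\frac{\rho_{d_k,n}}{m_{d_k}}\,y_{s,k}.
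\end{align*}
\end{lemma}
\begin{proof}
Choose one leader in each group, list the leaders as $\ell_1,\ldots,\ell_N$, and let $\mathcal C_j=\bigcup_{i\leq j}(U_{\ell_i}\cup W_{d_{\ell_i}})$. Since $\mathcal C_N$ is the whole library,
\begin{align}
\sum_{s\notin\mathcal P}y_s=h(\mathcal C_N|\mathcal P)=\sum_j h(U_{\ell_j}|\mathcal C_{j-1}\cup\mathcal P)\leq\sum_j\ \sum_{s\in U_{\ell_j}\setminus(\mathcal C_{j-1}\cup\mathcal P)}y_{s,\ell_j}. \label{eq:chain}
\end{align}
The last step expands each term by the chain rule and drops some conditioning. We say that $s$ is {\em charged} to $\ell_j$ if $s\in U_{\ell_j}\setminus\mathcal C_{j-1}$.

Now choose the leaders independently and uniformly, and list them by independent uniform times in $[0,1]$. The segment $(n,\cS)$ is charged to $k\in\cS\cap I^{[i]}$ exactly when $k$ is a leader and no earlier leader lies in $\cS\cup I^{[n]}$. Conditioning on the time $z$ of $k$ shows that this has probability $\rho_{i,n}/m_i$. Taking the expectation of (\ref{eq:chain}) completes the proof.
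\end{proof}

We shall also use a standard averaging step. Suppose that every resolvable code satisfies $N-R-\lambda M\leq\sum_s x_sv(s)$ for some function $v$. Applying this to all relabelings of the users and the files of a code, and averaging, gives
\begin{align}
N-R-\lambda M\leq\max_{0\leq t\leq K}V_t,\qquad V_t\triangleq\binom Kt^{-1}\sum_{n}\sum_{|\cS|=t}v(n,\cS). \label{eq:avg}
\end{align}

\subsection{The Case $(N,K)=(3,4)$}

Take $\boldsymbol d=(1,1,2,3)$ and the weights $(\lambda_1,\lambda_2,\lambda_3)=(14,17,17)/42$, whose sum is $8/7$. Use Lemma \ref{lem:charge} with $\mathcal P=\emptyset$, and subtract $\lambda_{d_k}/m_{d_k}$ times the memory constraint of each user $k$. This gives (\ref{eq:avg}) with $v(n,\cS)=\sum_ip_i(\rho_{i,n}-\lambda_i)^+$. By symmetry only users 1 and 3 need to be examined, and their nonzero contributions are as follows.
\begin{center}
\begin{tabular}{c|l|l|c}
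$k$ & $\cS$ & values of $\rho_{d_k,n}$ & $42\sum_n(\rho_{d_k,n}-\lambda_{d_k})^+$\\\hline
1 & $1,\ 12$ & $1,\ 1/2,\ 1/2$ & 42\\
1 & $13,\ 14,\ 123,\ 124$ & $1/2,\ 1/2,\ 1/3$ & 14\\
3 & $3$ & $1,\ 1/2,\ 1/2$ & 33\\
3 & $13,\ 23$ & $3/4,\ 1/2,\ 5/12$ & 19\\
3 & $34,\ 123$ & $1/2,\ 1/2,\ 1/3$ & 8\\
3 & $134,\ 234$ & $5/12,\ 5/12,\ 1/3$ & 1
\end{tabular}
\end{center}
Counting user 1 once and user 3 twice, we get $42(V_0,\ldots,V_4)=(0,27,27,12,0)$. Thus $16M+14R\geq33$, which is the line through $(3/4,3/2)$ and the point $(4/3,5/6)$ of \cite{ZT}. The bound (\ref{eq:easy}) below supplies the supporting lines whose slopes have magnitude at least $3/2$ or at most $1$. The corner points of $\Rres$ are therefore
\begin{align*}
(0,3),\ \left(\tfrac14,\tfrac94\right),\ \left(\tfrac34,\tfrac32\right),\ \left(\tfrac43,\tfrac56\right),\ \left(\tfrac32,\tfrac23\right),\ \left(\tfrac94,\tfrac14\right),\ (3,0).
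\end{align*}
In this case partial decomposition attains everything that a resolvable code can attain.

\section{A New Outer Bound and the Tradeoff of Resolvable Codes}
\label{sec:main}

\subsection{The Outer Bound}

The example did not use the order of the segments. Choosing it well gives a sharper bound, which is needed for the Tian-Chen points.

\begin{theorem}\label{thm:outer}
Let $N\leq K$ and $\theta\geq0$, and fix a demand in which every file is requested. Every resolvable code satisfies (\ref{eq:avg}) with $\lambda=N\theta$ and
\begin{align*}
v(n,\cS)=p_n\big(\min\{\rho_{n,n},\,1-\theta a_n\}-\theta\big)^++\sum_{i\neq n}p_i(\rho_{i,n}-\theta)^+,\qquad a_n\triangleq\sum_{j\neq n}p_j.
\end{align*}
\end{theorem}

\subsection{The Memory-Rate Tradeoff}

Let $t_0=1+\big\lfloor\frac{K-1}{2(N-1)}\big\rfloor$.

\begin{theorem}\label{thm:exact}
The equality $\Rres(M)=\bar R(M)$ holds in each of the following cases:
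\begin{itemize}
\item[(a)] $N\leq K$ and $M\leq M'_{t_0}$;
\item[(b)] $M\geq3$, in which case $\Rres(M)=\Ru(M)$;
\item[(c)] $M$ is arbitrary, and either $N=2$ or $K(N+3)\leq2N^2+N+1$.
\end{itemize}
The last inequality holds in particular when $K\leq N$ or $K\leq2N-5$.
\end{theorem}

\begin{theorem}\label{thm:approx}
There is an absolute constant $C$ such that, for all $N\leq K$ and all $M\in[0,N]$,
\begin{align*}
0\leq\bar R(M)-\Rres(M)\leq C\min\{N^{-1/2},\,N^2K^{-1/2}\}\leq CK^{-1/10}.
\end{align*}
If $K\geq2N$, then moreover $\Rres(M)=\Ru(M)$ for $M\geq N/K+C/\sqrt N$.
\end{theorem}

The next result shows that the range in Theorem \ref{thm:exact}(a) cannot be extended in general.

\begin{theorem}\label{thm:code}
If $N\geq3$ and $K\geq4N-3$, then there is a $\delta>0$ such that
\begin{align*}
\Rres(M)=R'_{t_0}-\frac N2(M-M'_{t_0})<\bar R(M),\qquad M'_{t_0}<M\leq M'_{t_0}+\delta.
\end{align*}
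\end{theorem}

The following corollary is proved in the appendix.

\begin{corollary}\label{cor:half}
$\displaystyle\lim_{K\to\infty}\ \sup_{N,M}\ \big[\Ru(M)-\Rres(M)\big]=\frac12$.
\end{corollary}

For comparison, let $N=K\geq3$ and $M=1/2$. Theorem \ref{thm:exact}(c) gives $\Rres=(3N-2)/4$, while (\ref{eq:gv}) with $g=2$ gives $R=(2N-1)/3$. The difference is $(N-2)/12$ files. Thus no choice of decomposition patterns, and no other resolvable extension of \cite{ZT}, can include the codes of \cite{GV}.

\section{Proofs of the Main Results}
\label{sec:proofs}

\subsection{Proof of the Outer Bound}

For $s=(n,\cS)$, let $\mu_s=\min\{1,(1-\theta a_n)^+/\rho_{n,n}\}$, and order the segments by nondecreasing $\mu_s$. The function $s\mapsto\mu_s$ is then a nonnegative combination of indicators of complements of initial parts. Lemma \ref{lem:charge} therefore remains true when both sums run over all $s$ with the weights $\mu_s$. Subtracting $\theta/m_{d_k}$ times the memory constraint of each user gives $N-R-N\theta M\leq\sum_sL_s$, where
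\begin{align*}
L_s=(1-\mu_s)y_s+\sum_{k\in\cS}\frac{\mu_s\rho_{d_k,n}-\theta}{m_{d_k}}\,y_{s,k}.
\end{align*}
It suffices to show $L_s\leq x_sv(s)$. If $\mu_s=1$, then $\rho_{n,n}\leq1-\theta a_n$, and the claim follows from (\ref{eq:y}).

If $\mu_s<1$, write $y_{s,k}=y_s+(y_{s,k}-y_s)$ for each $k\notin I^{[n]}$. By (\ref{eq:id}), the coefficient of $y_s$ becomes $1-\theta a_n-\mu_s\rho_{n,n}\leq0$. The users in $I^{[n]}$ contribute at most $x_sp_n(1-\theta a_n-\theta)^+$. The differences $y_{s,k}-y_s$ lie in $[0,x_s]$, so they contribute at most $x_s\sum_{i\neq n}p_i(\rho_{i,n}-\theta)^+$. This proves Theorem \ref{thm:outer}. \qed

\subsection{Three Auxiliary Lemmas}

Let $N\leq K$ and $m=\lfloor K/N\rfloor$. We apply Theorem \ref{thm:outer} to a demand with every $m_n\in\{m,m+1\}$. The values of $N-R-N\theta M$ at the points (\ref{eq:yma}) and (\ref{eq:tc}) are
\begin{align*}
Y_t=N-R_t-N\theta M_t,\qquad T_t=M_t\big(1-\theta-\theta(t-1)\beta\big).
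\end{align*}
Write $V^*,Y^*,T^*$ for the maxima over $t$. Then
\begin{align}
\Rres(M)\geq N-N\theta M-V^*,\qquad \bar R(M)=\max_{\theta\geq0}\big[N-N\theta M-\max\{Y^*,T^*\}\big], \label{eq:dual}
\end{align}
so our task is to compare $V^*$ with $\max\{Y^*,T^*\}$.

Let $-N\theta_t$ be the slope of $\Ru$ between $M_{t-1}$ and $M_t$. Define
\begin{align*}
b=\frac{t-1}{m},\qquad \psi(b)=\max\Big\{\frac12-\frac b6,\ \frac1{2+b}\Big\}.
\end{align*}
From now on $C$ denotes an absolute constant that may change from line to line. The first lemma concerns only the two known schemes, and is proved in the appendix.

\begin{lemma}\label{lem:known}
\begin{itemize}
\item[(i)] $\theta_t\leq\frac{K(K+1)}{N^2t(t+1)}\leq M_t^{-2}$. If $\theta\leq\frac12$, then $Y^*-Y_t\geq N\big((\theta-\theta_t)^+\big)^2$.
\item[(ii)] If $K<2N$, then $\theta_2=\frac{(N+1)(3K-2N-1)}{6N(K-1)}\leq\frac{N+1}{3N}$, $\theta_3\leq\max\{\frac14,\frac34\theta_2\}$, and $\theta_t\leq\frac1{t+1}$ for $t\geq4$.
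\item[(iii)] $T^*\leq\frac1{4\theta}$. If $\frac1N\leq\theta\leq\frac12$, then $Y^*\geq N+1-2N\sqrt\theta$ and $Y^*\geq(\sqrt{N+1}-\sqrt{2N\theta})^2\geq N(\frac12-\theta)^2$.
\item[(iv)] If $K\geq2N$ and $M_t\leq22$, then $\theta_t\leq\psi(b)-\eta b+C/N$ for an absolute constant $\eta>0$.
\end{itemize}
\end{lemma}

Fix $t\geq1$. Choose two distinct files $i,n$, a user $k\in I^{[i]}$, and a $t$-set $\cS\ni k$, each uniformly, and put $\rho=\rho_{i,n}$. Regrouping $V_t$ by users gives the first of the identities
\begin{align}
V_t&=M_t\,\E\big[(\min\{\rho_{i,i},1-\theta a_i\}-\theta)^++(N-1)(\rho-\theta)^+\big],\label{eq:V}\\
Y_t&=M_t\,\E\big[\rho_{i,i}-\theta+(N-1)(\rho-\theta)\big],\qquad T_t=M_t\,\E[1-\theta a_i-\theta].\label{eq:YT}
\end{align}
For the second, note that any list of leaders leaves exactly $\sum_{j=1}^N\binom{K-j}{t}$ segments with $|\cS|=t$ uncharged. The third holds because $\E a_i=(t-1)\beta$.

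Given $\cS$, the number $\rho$ is the mean of $1/(2+J)$, where $J$ counts the leaders in $\cS$ from the groups other than $i$ and $n$. Since $J\leq N-2$ and its mean is at most $b$,
\begin{align}
\max\{1/N,\psi(b)\}\leq\rho\leq1/2. \label{eq:range}
\end{align}

\begin{lemma}\label{lem:two}
For $t\geq1$ and $\theta\geq0$,
\begin{align}
V_t&\leq Y_t+NM_t\,\E(\theta-\rho)^+,\label{eq:a}\\
V_t&\leq T^*+NM_t\,\E(\rho-\theta)^+.\label{eq:b}
\end{align}
\end{lemma}
\begin{proof}
The first bound follows from (\ref{eq:V}), (\ref{eq:YT}) and $\rho_{i,i}\geq\rho$. For the second, we show that $M_t\E(1-\theta-\theta a_i)^+\leq T^*$. The left side is convex in $\theta$, is at most $T^*=N$ at $\theta=0$, and vanishes for $\theta\geq1$. It thus suffices to check the breakpoints of $T^*$. These are given by $1-\theta=2\theta\beta(r-1)$, $r\in I_K$, and there $T^*=\frac NK\theta\beta\, r(r-1)$.

The variable $a_i$ is a sum of $t-1$ samples, drawn without replacement from numbers in $[0,1/m]$ with mean $\beta$. We have $1/m\leq2\beta$, because $K\leq(m+1)N-1$ gives $2m(N-1)-(K-1)\geq(m-1)(N-2)\geq0$. Apply Hoeffding's comparison, and then replace each sample by a fair choice from $\{0,2\beta\}$, which can only increase the mean of a convex function. With $B_t\sim\mathrm{Bin}(t,\frac12)$, this yields
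\begin{align*}
M_t\E(1-\theta-\theta a_i)^+\leq\tfrac{2N}K\theta\beta\,t\,\E(r-1-B_{t-1})^+=\tfrac{4N}K\theta\beta\,G(t),\qquad G(t)\triangleq\E\big[B_t(r-B_t)^+\big].
\end{align*}
For $t\leq r$, we have $G(t)=t(2r-1-t)/4\leq r(r-1)/4$. For $t\geq r$,
\begin{align*}
G(t+1)-G(t)=2^{-t-1}\sum_{j=0}^{r-1}(r-1-2j)\binom tj\leq0,
\end{align*}
as is seen by pairing $j$ with $r-1-j$. This proves (\ref{eq:b}).
\end{proof}

Since $V_0=0$, Lemma \ref{lem:two} and (\ref{eq:range}) give
\begin{align}
V^*\leq T^*\quad\text{for }\theta\geq1/2,\qquad\qquad V^*\leq Y^*\quad\text{for }\theta\leq1/N. \label{eq:easy}
\end{align}

\begin{lemma}\label{lem:small}
We have $V^*\leq Y^*$ if (i) $\theta_t\leq\theta\leq\frac1{t+1}$ for some $2\leq t\leq K$, or (ii) $\theta\leq\frac19$.
\end{lemma}
\begin{proof}
Condition on the set of leaders, and suppose that $j$ of them lie in $\cS$. Each of these is charged the segment $(n,\cS)$ with probability $1/j$ for $j$ values of $n$, and with probability $1/(j+1)$ for the others. By Jensen's inequality, $V_r\leq\Phi_r\triangleq\E\phi(J_r)$, where $J_r$ is the number of leaders in a uniform $r$-set and
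\begin{align*}
\phi(j)=j(1-\theta j)^++j(N-j)\Big(\frac1{j+1}-\theta\Big)^+.
\end{align*}

(i) For $r\leq t$ all the positive part signs can be removed, so $\Phi_r=Y_r$. For $j\leq1/\theta-1$, the function $\phi(j)=(N+1)\frac j{j+1}-N\theta j$ is concave. For larger $j$ we have $\theta(2j-1)>1$, and hence
\begin{align*}
\phi(j)=j(1-\theta j)^+\leq(j-1)\big(1-\theta(j-1)\big)^+\leq\phi(j-1).
\end{align*}
Thus $\Delta(j)=\phi(j+1)-\phi(j)$ is first positive and then nonpositive. Now $\Phi_{r+1}-\Phi_r=\frac NK\E\Delta(J'_r)$, where $J'_r$ counts the successes in $r$ draws without replacement from $K-1$ items with $N-1$ successes. These laws have monotone likelihood ratio in $r$, so once this difference is nonpositive it stays so. It is nonpositive at $r=t-1$, because $\theta\geq\theta_t$. Hence $\Phi_r\leq Y_t$ for all $r\geq t$.

(ii) By (\ref{eq:easy}) we may assume $\theta>1/N$. If $m=1$, take $t=\lfloor1/\theta\rfloor-1\geq8$. Then $\theta_t\leq\frac4{t(t+1)}\leq\frac1{t+2}<\theta$, and (i) applies.

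Let $m\geq2$, and consider any $t\geq1$. If $\theta\leq1/(2+b)$, then $V_t\leq Y_t$ by (\ref{eq:range}) and (\ref{eq:a}). Otherwise
\begin{align*}
\frac{t+1}{m+1}>\frac{m(1/\theta-2)+2}{m+1}\geq\frac{2(1-\theta)}{3\theta}.
\end{align*}
We have $\phi(j)\leq1+Nj(\frac1{j+1}-\theta)^+\leq1+\frac{N(1-\theta)^2}{4\theta(j+1)}$, and Vandermonde's identity gives $\E\frac1{J_t+1}\leq\frac{K+1}{(N+1)(t+1)}\leq\frac{m+1}{t+1}$. Therefore
\begin{align*}
V_t\leq1+\tfrac38N(1-\theta)\leq1+N(1-2\sqrt\theta)\leq Y^*.
\end{align*}
The middle step is equivalent to $(1-3\sqrt\theta)(5-\sqrt\theta)\geq0$, and the last is Lemma \ref{lem:known}(iii).
\end{proof}

\subsection{Proof of the Exact Tradeoff}

We prove Theorem \ref{thm:exact}, first for $N\leq K$. The edge joining the points $r-1$ and $r$ of (\ref{eq:tc}) corresponds to $\theta=1/(1+2(r-1)\beta)$, which is at least $1/2$ exactly when $r\leq t_0$. So (\ref{eq:easy}) gives (a). It also covers every $\theta$ when $N=2$. Each $M\geq3$ lies on an edge of $\Ru$ with $M_t\geq3$, and hence with $\theta_t\leq1/9$. So Lemma \ref{lem:small}(ii) gives (b).

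The inequality in (c) implies $K<2N$, and is equivalent to $\theta_2\leq1/3$. By Lemma \ref{lem:known}(ii), $\theta_t\leq1/(t+1)$ for all $t\geq2$, so Lemma \ref{lem:small}(i) settles $M\geq M_1$. Here $t_0=1$, so (a) settles $M\leq M'_1$. The edge in between is the bound for $\theta=1/2$, where $T^*=T_1=Y_1$.

Now let $N>K$. Take $d_k=k$, and list all $K$ users in a uniformly random order. With $\mathcal P=\emptyset$, the bound (\ref{eq:chain}) holds after adding $\sum_{n>K}x_{(n,\emptyset)}$ to its right side. A segment with $|\cS|=t$ is charged to a given $k\in\cS$ with probability $1/(t+1)$ if $n\in I_K\setminus\cS$, and $1/t$ otherwise. Hence (\ref{eq:avg}) holds with $\lambda=K\theta$ and
\begin{align*}
V_t=(K-t)\,t\Big(\frac1{t+1}-\theta\Big)^++(N-K+t)(1-\theta t)^+.
\end{align*}
The edges of $\Ru$ correspond to $\theta=\frac{K+1}{Nr(r+1)}\leq\frac12$, $r\in I_K$. If $t\leq1/\theta-1$, then $V_t=N-R_t-\lambda M_t$. Otherwise $t\geq2$ and $\theta(2t-1)>1$, so
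\begin{align*}
V_t\leq(N-K+t-1)\big(1-\theta(t-1)\big)^+\leq V_{t-1}.
\end{align*}
Thus $\Rres=\Ru$. \qed

\subsection{Proof of the Uniform Approximation}

We prove Theorem \ref{thm:approx}. By the results above, we may assume $K\geq2N-4$ and $\max\{1/9,1/N\}\leq\theta\leq1/2$. Put $\epsilon=1/2-\theta$.

If $t=1$, then $\rho=1/2$ and $V_t\leq Y_t$. If $M_t\geq22$, then $\sum_{j\neq i,n}p_j\geq M_t/2-2\geq9$, so $\rho\leq1/9$ and $V_t\leq T^*$. We therefore fix $t\geq2$ with $M_t\leq22$, and write $\bar p=\frac{t-1}{K-1}\leq M_t/N$.

\medskip\noindent{\em The bound $N^2K^{-1/2}$.} For $j\neq i$, the variable $p_j$ has mean $\bar p$ and variance at most $\bar p/m\leq44/K$. Let $\rho_*$ be the value of $\rho$ when all $p_j=\bar p$. Then $\E|\rho-\rho_*|\leq CN/\sqrt K$. Use (\ref{eq:a}) if $\rho_*\geq\theta$, and (\ref{eq:b}) otherwise. This gives $V_t\leq\max\{Y^*,T^*\}+CN^2/\sqrt K$.

\medskip\noindent{\em The bound $N^{-1/2}$.} Let $\chi$ be the indicator of $\rho>\theta$, and $q=\E\chi$. We first show that $V_t$ can exceed $Y^*$ only when $q(1-q)$ is small. Put $\gamma=N/K$ and
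\begin{align*}
P(u)=\int_0^1(1-z)(1-uz)^{t-1}dz,\qquad D=\gamma|P'(\gamma)|.
\end{align*}
On $[0,1]$, the function $P$ is convex and decreasing, and
\begin{align*}
u^2|P'(u)|=(t-1)\int_0^uz(1-z/u)(1-z)^{t-2}dz
\end{align*}
is increasing. Since $(1-\gamma z)^{t-2}\geq1-22z$, we also have $D\geq M_t/C$.

Give user $l$ the weight $w_l=1/\max\{m_{d_l},2\}$, and define
\begin{align*}
\hat\rho=\int_0^1(1-z)\prod_{l\in\cS\setminus\{k\}}(1-w_lz)\,dz.
\end{align*}
This differs from $\rho$ through the groups $i$ and $n$, through pairs of users in a common group, and through the groups of size one, of which there are at most four. These contribute at most $2\bar p$, $N\bar p^2/2$ and $2\bar p$ to the expected absolute difference. Hence $\E|\rho-\hat\rho|\leq15M_t/N$.

The values of $\hat\rho$ lie in an interval of length at most $D/2$. Indeed, $\hat\rho$ is constant if $m=1$. If $m\geq2$, it lies between $P(u_2)$ and $P(u_1)$, where $u_1=\frac1{m+1}\leq\gamma\leq u_2=\frac1m$. The monotonicity of $u^2|P'|$ below $\gamma$ and of $|P'|$ above $\gamma$ gives
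\begin{align*}
P(u_1)-P(u_2)\leq D\Big(\frac\gamma{u_1}-1\Big)+D\Big(\frac{u_2}\gamma-1\Big)\leq D\Big(\frac{u_2}{u_1}-1\Big)=\frac Dm.
\end{align*}
It follows that $\mathrm{Cov}(\chi,\rho)\leq q(1-q)D/2+15M_t/N$.

The product in the definition of $\rho$ is the conditional mean of $(1-z)^J$, and $J$ is hypergeometric. Hoeffding's comparison thus gives $\E\rho\leq P(\frac{N-2}{K-1})\leq P(\gamma)+M_t/N$. Substituting in (\ref{eq:V}),
\begin{align}
V_t\leq CM_t+NM_t\big[q(P(\gamma)-\theta)+q(1-q)D/2\big]. \label{eq:up}
\end{align}
On the other hand, $R_r\leq\sum_{j=1}^N(1-j/K)^r\leq N\int_0^1(1-\gamma z)^rdz$. Averaging $Y_r$ over $r\sim\mathrm{Bin}(t,q)$, integrating by parts, and using the convexity of $P$, we get
\begin{align}
Y^*\geq NM_t\,q\big(P(q\gamma)-\theta\big)\geq NM_t\big[q(P(\gamma)-\theta)+q(1-q)D\big]. \label{eq:low}
\end{align}
Suppose that $V_t>Y^*$. Then (\ref{eq:up}), (\ref{eq:low}) and $D\geq M_t/C$ imply $NM_t\,q(1-q)\leq C$. There are two cases.
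\begin{itemize}
\item Let $q\leq1/2$. By (\ref{eq:b}), $V_t\leq T^*+NM_tq\epsilon\leq T^*+C\epsilon$. Lemma \ref{lem:known}(iii) then gives $N\epsilon^2\leq Y^*<V_t\leq C$. Hence $\epsilon\leq C/\sqrt N$ and $V_t\leq T^*+C/\sqrt N$.
\item Let $q>1/2$. By (\ref{eq:a}) and (\ref{eq:range}), $V_t\leq Y_t+C(\theta-\psi(b))^+$, so $\theta>\psi(b)$. Put $\zeta=(\theta-\theta_t)^+$. Parts (ii) and (iv) of Lemma \ref{lem:known} give $\theta-\psi(b)\leq\zeta+C/N$. Part (i) then gives
\begin{align*}
N\zeta^2\leq Y^*-Y_t<V_t-Y_t\leq C\zeta+C/N.
\end{align*}
Hence $\zeta\leq C/N$ and $V_t\leq Y^*+C/N$. If $K\geq2N$, part (iv) also gives $\eta b\leq\zeta+C/N$, so that $\epsilon<\frac12-\psi(b)\leq b/6\leq C/N$.
\end{itemize}
Thus $V^*\leq\max\{Y^*,T^*\}+C/\sqrt N$. By (\ref{eq:dual}), both bounds on $\bar R-\Rres$ follow. Their geometric mean with the weights $4/5$ and $1/5$ is $CK^{-1/10}$.

Finally, let $K\geq2N$ and $\epsilon>C/\sqrt N$ with $C$ large. Neither case can occur, and $T^*\leq9/4\leq Y^*$, so $V^*\leq Y^*$. By Lemma \ref{lem:known}(iv) and $b\geq M_{t-1}$, this applies to every edge of $\Ru$ with $M_{t-1}\geq C/\sqrt N$ and $M_t\leq3$, after enlarging $C$. The edges with $M_t>3$ are covered by Lemma \ref{lem:small}(ii). \qed

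\subsection{A Code That Extends the Tian-Chen Segment}

We prove Theorem \ref{thm:code}. Let $t=t_0\geq3$. From $K\geq2(N-1)(t-1)+1$ we get $K>N(t-1)$ and $K\geq N+t$.

The lower bound is (\ref{eq:easy}) at $\theta=1/2$. For this $\theta$ we have $T_r<T_t$ for $r>t$, and $Y_r=T_r<T_t$ for $r\in\{0,1,K\}$. For $2\leq r<K$, (\ref{eq:id}) and (\ref{eq:YT}) give
\begin{align*}
Y_r-T_r=(N-1)M_r\,\E\big[(1-p_n)(\rho-\tfrac12)\big]<0.
\end{align*}
So $\bar R$ lies strictly above the claimed line for $M>M'_t$. It remains to achieve the line.

We use the prefetching of \cite{ZT}, which stores rank metric parities across many instances. A user holding $Q$ parities of $L$ symbols recovers them from any $L-Q$ independent binary combinations of these symbols \cite[Lemma 2]{ZT}. For $|\mathcal B|=t+1$, let
\begin{align*}
X_{n,\mathcal B}=\bigoplus_{k\in\mathcal B\cap I^{[n]}}W_{n,\mathcal B\setminus\{k\}},
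\end{align*}
so that the transmissions of \cite{MAN} are $\bigoplus_nX_{n,\mathcal B}$. Describe a binary linear delivery for one instance by its kernel $\mathcal K$, and require these transmissions to vanish on $\mathcal K$. The users can then reconstruct them. Call $\dim\mathcal K$ the {\em gain}, and call the dimension of the projection of $\mathcal K$ on $U_k$ the {\em load} of user $k$. A pair $(M,R)$ is achieved by resolvable codes if, for every demand, some mixture of such kernels has gain at least $(N-R)\binom Kt$ and all loads at most $M\binom Kt$.

Let $\mathcal K_0$ be the common kernel of all the $X_{n,\mathcal B}$. When $N^*$ files are requested, the appendix of \cite{ZT} shows that it achieves
\begin{align*}
(M,N-R)=(M'_t,N-R'_t)+(N-N^*)\frac{K-t}K\Big(\frac t{K-1},\,1\Big).
\end{align*}
The ratio $(N-R'_t)/M'_t=N/(1+(t-1)\beta)$ lies between $N/2$ and $(K-1)/t$. If $N^*<N$, it therefore suffices to mix $\mathcal K_0$ with the zero kernel, that is, with sending the whole library.

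If $N^*=N$, we modify $\mathcal K_0$ in two ways.
\begin{itemize}
\item {\em Merge $(n,n',\mathcal D)$.} Let $n\neq n'$, and let $\mathcal D$ be a set of $t-1$ users containing neither all of $I^{[n]}$ nor all of $I^{[n']}$. Add to $\mathcal K_0$ the vector with ones at $(n,\mathcal D\cup\{l'\})$ for $l'\in I^{[n']}\setminus\mathcal D$ and at $(n',\mathcal D\cup\{l\})$ for $l\in I^{[n]}\setminus\mathcal D$. On this vector, both $X_{n,\mathcal B}$ and $X_{n',\mathcal B}$ equal one exactly on the sets $\mathcal B=\mathcal D\cup\{l,l'\}$, so the new kernel is allowed. The gain rises by one. The loads rise by at most one, and only in $I^{[n]}\cup I^{[n']}\cup\mathcal D$.
\item {\em Drop $(n,\mathcal A)$.} The space $\mathcal K_0$ is a direct sum over the blocks $\{(n,\cS):\cS\setminus I^{[n]}=\mathcal A\}$ used in \cite{TC}. If $1\leq t-|\mathcal A|\leq m_n$, the summand has dimension $\binom{m_n-1}{t-|\mathcal A|-1}>0$. It projects injectively on $U_k$ for $k\in\mathcal A$, and also for $k\in I^{[n]}$ by the equations with $k\in\mathcal B$. Removing it lowers the gain and the loads in $I^{[n]}\cup\mathcal A$ by the same amount, which we normalize to one.
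\end{itemize}
Each modification is applied to its own small fraction of the instances. It thus suffices to find a nonnegative combination of them that adds at least $N/2$ to the gain and at most one to each load.

Suppose that $m_n+m_{n'}\geq t+1$ for all $n\neq n'$. Merge the pairs $(1,2),(2,3),\ldots,(N,1)$, each with weight $1/2$ and with $\mathcal D$ inside the two groups. This combination works.

Otherwise, label the files so that $m_1\geq t$, $m_2\leq m_3$ and $m_2+m_3\leq t$. Since $t\geq3$, we have $m_2+1\leq t-1$. Average over all $\mathcal D\subset I^{[1]}$, and over all $\mathcal A$ consisting of $I^{[2]}$ and one user of $I^{[3]}$. The changes in the gain, followed by bounds on the changes in the loads of groups $1,2,3$, are
\begin{align*}
\text{Merge }(1,2):\ &(1;\,1,1,0),&\text{Merge }(1,3):\ &(1;\,1,0,1),\\
\text{Merge }(2,3):\ &(1;\,\tfrac{t-1}{m_1},1,1),&\text{Drop }(1,\mathcal A):\ &(-1;\,-1,-1,-\tfrac1{m_3}).
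\end{align*}
Merge $(1,2)$ together with the drop lowers the load of group 3 at no cost. Given this, Merge $(1,3)$ together with the drop lowers the load of group 2 at no cost. Then Merge $(2,3)$ together with $\frac{t-1}{m_1}$ times the drop yields a positive gain with no added load, and a multiple of this combination works. As there are finitely many demands, one $\delta>0$ serves them all. \qed

\section{Conclusion}
\label{sec:end}

We determined the tradeoff of resolvable codes exactly outside a bounded memory window, and up to a vanishing additive error inside it. The two schemes connected in \cite{ZT} are thus essentially the best that cache resolution allows, and in large systems the saving over uncoded prefetching is limited to about half a file. These bounds do not apply to codes that leave their caches unresolved.

The exact tradeoff inside the window remains open in general. We have not optimized the exponent $1/10$ or the threshold $M\geq3$. The case $(N,K)=(3,4)$ shows that this threshold cannot be lowered below $3/2$.

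\section*{Appendix: Proofs of Lemma \ref{lem:known} and Corollary \ref{cor:half}}

\begin{proof}[Proof of Lemma \ref{lem:known}]
(i) Taking differences in (\ref{eq:yma}) gives
\begin{align}
\theta_t=\frac1{N^2}\sum_{j=1}^Nj\binom{K-j}{t-1}\Big/\binom{K-1}{t-1},\qquad Y_{t-1}-Y_t=\frac{N^2}K(\theta-\theta_t). \label{eq:slope}
\end{align}
The first claim follows from $\sum_{j=1}^Kj\binom{K-j}{t-1}=\binom{K+1}{t+1}$. Taking differences again,
\begin{align*}
0\leq\theta_r-\theta_{r+1}\leq\sum_{j=1}^N\frac{j(j-1)}{N^2(K-1)}\leq\frac N{2K}.
\end{align*}
Let $\zeta=(\theta-\theta_t)^+$. Since $\theta\leq\frac12<\theta_1$, we get $Y^*-Y_t\geq\frac{N^2}K\sum_{j\geq0}(\zeta-\frac{jN}{2K})^+\geq N\zeta^2$.

(ii) The value of $\theta_2$ is read from (\ref{eq:slope}). Part (i) covers $t\geq4$, and also $t=3$ when $K=N$. For $K>N$, the ratio $\theta_3/\theta_2$ is the mean of $1-\frac{j-1}{K-2}$ under the weights $j(K-j)=j(N+1-j)+j(K-N-1)$ on $I_N$. The first summand is symmetric about $(N+1)/2$ and the second is nondecreasing, so the mean of $j$ is at least $(N+1)/2$. Hence the ratio is at most $3/4$.

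(iii) The inequality $1+(t-1)\beta\geq M_t$ is linear in $t$ and holds at $t=1$ and $t=K$. So $T_t\leq M_t-\theta M_t^2\leq1/(4\theta)$. Averaging $Y_t$ over $t\sim\mathrm{Bin}(K,p)$ gives
\begin{align*}
Y^*\geq N-\sum_{j=1}^N(1-p)^j-N^2\theta p.
\end{align*}
Bounding the sum by $1/p-1$ and taking $p=1/(N\sqrt\theta)$ gives the first lower bound. For the second, let $B\sim\mathrm{Bin}(N,p)$ and $B'\sim\mathrm{Bin}(N-1,p)$. Then
\begin{align*}
N-\sum_{j=1}^N(1-p)^j=(N+1)\E\frac B{B+1}=(N+1)\E\frac{Np}{B'+2}\geq\frac{(N+1)Np}{Np+2},
\end{align*}
and we take $Np+2=\sqrt{2(N+1)/(N\theta)}$. The last inequality follows from $\sqrt{2\theta}\leq\frac12+\theta$.

(iv) Let $f(a)=\int_0^1ze^{-az}dz$. The binomial ratio in (\ref{eq:slope}) is at most $e^{-(j-1)M_{t-1}/N}$, and $2b/3\leq M_{t-1}\leq22$. Comparing the Riemann sum with the integral gives $\theta_t\leq f(2b/3)+C/N$.

We have $f(2/3)=\frac94(1-\frac53e^{-2/3})<0.325$. For $b\leq1$, convexity therefore gives $f(2b/3)\leq\frac12-0.175\,b$. Integrating the derivative of $z^2(1-z)e^{-az}$ shows that $-f'(a)/f(a)\geq2/(a+3)$. Hence $(b+2)f(2b/3)$ is decreasing for $b\geq1$, and there $f(2b/3)\leq0.975/(b+2)$. Since $b\leq33$, both bounds are at most $\psi(b)-\eta b$ for an absolute $\eta>0$.
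\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:half}]
For $N>K$ the difference is zero. For $N\leq K$, we claim that $T^*\leq Y^*+1/2$ for every $\theta$, so that $\Ru-\bar R\leq1/2$.

For $\theta\geq1/2$, this follows from $T^*\leq1/(4\theta)$. For $\theta\leq1/N$, it follows from (\ref{eq:easy}), because the points (\ref{eq:tc}) are achieved by resolvable codes. In between, put $w=\sqrt{2N\theta}\geq1$ and $u=\sqrt{N+1}-w$. By Lemma \ref{lem:known}(iii),
\begin{align*}
Y^*+\frac12-T^*\geq u^2-\frac{u^2+2uw-1}{2w^2}=\frac{(w^2-1)u^2+(uw-1)^2}{2w^2}\geq0.
\end{align*}
Theorem \ref{thm:approx} now gives $\Ru-\Rres\leq\frac12+CK^{-1/10}$. Conversely, for $N=K$ and $M=1/K$ we have $\Ru=K-\frac{K+1}{2K}$ and $\Rres=K-1$, whose difference is $\frac12-\frac1{2K}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{MAN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' {\em IEEE Trans. Inf. Theory}, vol. 60, no. 5, pp. 2856--2867, 2014.
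\bibitem{YMA} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' {\em IEEE Trans. Inf. Theory}, vol. 64, no. 2, pp. 1281--1296, 2018.
\bibitem{WTP} K. Wan, D. Tuninetti, and P. Piantanida, ``An index coding approach to caching with uncoded cache placement,'' {\em IEEE Trans. Inf. Theory}, vol. 66, no. 3, pp. 1318--1332, 2020.
\bibitem{CFL} Z. Chen, P. Fan, and K. B. Letaief, ``Fundamental limits of caching: Improved bounds for users with small buffers,'' {\em IET Commun.}, vol. 10, no. 17, pp. 2315--2318, 2016.
\bibitem{TC} C. Tian and J. Chen, ``Caching and delivery via interference elimination,'' {\em IEEE Trans. Inf. Theory}, vol. 64, no. 3, pp. 1548--1560, 2018.
\bibitem{GV} J. G\'omez-Vilardeb\'o, ``Fundamental limits of caching: Improved rate-memory tradeoff with coded prefetching,'' {\em IEEE Trans. Commun.}, vol. 66, no. 10, pp. 4488--4497, 2018.
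\bibitem{ZT} K. Zhang and C. Tian, ``Fundamental limits of coded caching: From uncoded prefetching to coded prefetching,'' arXiv:1704.07901.
\bibitem{YMA2} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' {\em IEEE Trans. Inf. Theory}, vol. 65, no. 1, pp. 647--663, 2019.
\bibitem{Tian} C. Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' {\em Entropy}, vol. 20, no. 8, art. 603, 2018.
\bibitem{KRJ} Vijith Kumar K. P., B. K. Rai, and T. Jacob, ``The exact rate memory tradeoff for small caches with coded placement,'' arXiv:2102.04797, 2021.
\bibitem{CX} D. Cao and Y. Xu, ``Characterizing linear memory-rate tradeoff of coded caching: The $(N,K)=(3,3)$ case,'' arXiv:2005.05548, 2020.
\bibitem{Tun} D. Tuninetti, ``Hotplug coded caching: Uncoded versus row-wise coded placements,'' arXiv:2611.03045, 2026.
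\bibitem{MT} M. Madiman and P. Tetali, ``Information inequalities for joint distributions, with interpretations and applications,'' {\em IEEE Trans. Inf. Theory}, vol. 56, no. 6, pp. 2699--2713, 2010.
\bibitem{Hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' {\em J. Amer. Statist. Assoc.}, vol. 58, no. 301, pp. 13--30, 1963.
\end{thebibliography}

\end{document}
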